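\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vl}{\boldsymbol{\ell}}
\newcommand{\vA}{\mathbf{A}}

\begin{document}
\title{Which Alphabets Can Be Peeled? Sparse Fourier Transforms of $q$-ary Functions\\ with Arbitrary Supports}
\author{Claude}
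\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsampling on subgroups followed by peeling recovers a random $S$-sparse spectrum over $\Z_q^n$ from $O(S)$ bins, whatever the alphabet size $q$. How many bins are needed when the support is arbitrary? We show that the answer is governed by the prime factorization of $q$. If the largest exponent in the factorization is $e$, and $r$ primes attain it, then the optimal number of bins is $\Theta(S^e(\log S)^{r-1})$. Peeling is therefore nearly linear exactly when $q$ is squarefree, and it is quadratic for DNA ($q=4$) and proteins ($q=20$). The upper bound divides the bins among the primes by a Slepian--Wolf rate allocation. For every fixed squarefree $q$, the same allocation gives a $(1+\epsilon)$-approximate $\ell_2/\ell_2$ sparse Fourier transform of arbitrary functions in time $\Ot(S)$. For $q=4$, $q=20$, and four times any odd squarefree number, we obtain time $\Ot(S^{9/8})$ by sampling beyond subgroups. The best published worst-case bounds we know of for composite $q$ are about $S^2$ without noise and $S^{7/2}$ with arbitrary tails.
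\end{abstract}

\section{Introduction}
A function of length-$n$ strings over $q$ letters has a Fourier expansion
\begin{equation}
f[\vx]=\sum_{\vk\in\Z_q^n}F[\vk]\chi_{\vk}(\vx),\qquad
\chi_{\vk}(\vx):=\omega^{\langle\vx,\vk\rangle},\quad \omega:=\exp(2\pi\ii/q).
\end{equation}
When only $S$ coefficients are nonzero, the $q$-SFT algorithm of Erginbas, Kang, Aghazadeh and Ramchandran \cite{qsft} finds them from $O(Sn)$ evaluations. It uses a constant number $C$ of matrices $\mathbf{M}_c\in\Z_q^{n\times b}$, each of which sorts the frequencies into $q^b=O(S)$ bins according to $\mathbf{M}_c^{\mathrm T}\vk$. It then repeatedly \emph{peels} a coefficient that is alone in some bin. The guarantee assumes a uniformly random support, and it has the same form for every $q$.

For other supports the alphabet matters. Let $p$ be the least prime factor of $q$. The frequencies in $(q/p)\Z_q^n$ reach only $p^b$ of the $q^b$ bins, and each bin releases at most one coefficient. So at most $Cp^b$ of these frequencies can be peeled. They are common in the bounded-degree setting that motivates \cite{qsft}: they form a fraction $((p-1)/(q-1))^t$ of the frequencies of Hamming weight $t$. For fixed $t$ and $C$, even a \emph{random} support of weight $t$ thus forces $q^b=\Omega(S^{\log q/\log p})$. This is $S^2$ for DNA and more than $S^4$ for proteins.

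One could respond by using more subgroups, or subgroups of other shapes. We ask how far this can go. \emph{For which alphabets can subsampling and peeling recover every support from nearly $S$ bins, and what is the price for the others?} We determine the price up to a constant factor for every $q$. The construction also gives faster worst-case sparse Fourier transforms.

\subsection{Contribution}
Throughout, $q$ is fixed.
\begin{itemize}
\item We prove that $\Theta(S^e(\log S)^{r-1})$ bins are necessary and sufficient (Theorem~\ref{thm:bins}). Here $e$ is the largest exponent in the factorization of $q$, and $r$ is the number of primes with that exponent. For example, $q=6$ admits exact recovery of any $S$-sparse spectrum from $O(Sn\log S)$ samples.
\item With only $C$ subgroups, we show that the exponent of $S$ is at least $e\,2^C/(2^C-1)$. This is tight for prime powers (Theorem~\ref{thm:groups}).
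\item We give a noise-robust transform with no assumption on $f$. Its running time is $\Ot(S)$ for squarefree $q$, and $\Ot(S^{9/8})$ for $q=4w$ with $w$ odd and squarefree (Theorem~\ref{thm:robust}).
\item As a consequence, functions of bounded degree can be transformed in time $\Ot(S)$ over \emph{every} alphabet (Corollary~\ref{cor:degree}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Costs for arbitrary supports}
\begin{tabular}{lcccc}
\toprule
$q$ & prime & $6,\ 10,\ 15$ & $30$ & $4,\ 12,\ 20$\\
\midrule
optimal number of bins & $\Theta(S)$ & $\Theta(S\log S)$ & $\Theta(S\log^2S)$ & $\Theta(S^2)$\\
robust running time & $\Ot(S)$ & $\Ot(S)$ & $\Ot(S)$ & $\Ot(S^{9/8})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Peeling with random supports is analyzed in \cite{scheibler,spright} for $q=2$, in \cite{qsft} for general $q$, and in \cite{gfast} for mixed alphabets. For arbitrary supports, nearly linear time is known when $q=2$ through random linear hashing \cite{gl,levin,amrollahi}, a method that carries over to prime $q$. It is also known in constant dimension \cite{hikp,kapralov}, but the cost of those filters grows exponentially with $n$.

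For composite $q$ and growing $n$, the known exponents are much larger. When $q$ is a power of two, Kapralov, Velingker and Zandieh \cite{kvz} recover exactly sparse spectra in time $S^3\poly(n)$. Bringmann et al.\ \cite{bringmann} improve this to almost quadratic time, and obtain cubic time under a high-SNR assumption. Both papers single out the subtraction of recovered coefficients as the obstacle to subquadratic time. Cheraghchi and Lyu \cite{cl} recently handled arbitrary tails for every fixed $q$, with running time $S^{7/2}\poly(n)$ given an estimate of the tail. We improve these exponents for the alphabets of Theorem~\ref{thm:robust}. The earlier results keep other advantages. They allow $q$ to grow, the noiseless algorithms are deterministic, and \cite{cl} uses fewer samples than our robust algorithm.

Our rate allocation is a one-shot version of a corner point of the Slepian--Wolf region \cite{sw}. The closest precedents are the digit-by-digit group codes of Krithivasan and Pradhan \cite{kp} and the Kraft-type identities for adaptive aliasing filters \cite{kvz,bringmann}. Our filters differ from the latter in being subgroups chosen without knowledge of the support. A recovered coefficient then touches one bin per subgroup, so subtraction is cheap. The loss for $e>1$ parallels the known rate loss of group codes \cite{kp}.

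We also borrow several standard tools: geometrically shrinking hash tables \cite{hikp,amrollahi}, the squaring recursion of multilevel hashing \cite{bk}, iterative hard thresholding \cite{iht}, and norm sketches \cite{ams} whose signs come from quadratic forms so that they can be summed quickly \cite{range}.

\section{Problem Statement}
Write $q=p_1^{e_1}\cdots p_s^{e_s}$, with the primes ordered so that $e_1=\dots=e_r=e$ and $e_i<e$ for $i>r$. Implied constants may depend on $q$. Algorithms query $f$ at points of their choice and use unit-cost complex arithmetic. The norm $\|\cdot\|$ of a spectrum is Euclidean, and $\vu_1,\dots,\vu_n$ are the unit vectors of $\Z_q^n$.

For a subgroup $H\le\Z_q^n$, write $\vk\sim_H\vy$ if $\chi_{\vk}$ and $\chi_{\vy}$ agree on $H$. The equivalence classes are the \emph{bins} of $H$. They are the $|H|$ cosets of the annihilator $H^\perp$. One FFT of $f$ on the coset $\vd+H$ gives, for all bins $\mathcal J$ at once, the observations
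\begin{equation}\label{eq:alias}
U_{\mathcal J}(\vd)=\sum_{\vk\in\mathcal J}F[\vk]\chi_{\vk}(\vd).
\end{equation}
When $H$ is given by generators, we run the FFT over the product of the corresponding cyclic groups and label bins by the values of $\chi_{\vk}$ on the generators.

A \emph{design} is a list of subgroups $H_1,\dots,H_C$, and its \emph{size} is $\sum_c|H_c|$. It \emph{peels} a set $K\subseteq\Z_q^n$ if $K$ can be emptied by repeatedly deleting an element that is the only remaining one in some bin. Let $B_q(S)$ be the least $B$ for which there is a random design of size at most $B$ that peels each fixed $K$ with $|K|\le S$ with probability at least $0.9$. Define $B_q(S;C)$ in the same way, allowing at most $C$ subgroups.

In the robust problem, $f$ is arbitrary and $\epsilon,\delta\in(0,1/2]$. We want an $S$-sparse $\widehat F$ with
\begin{equation}\label{eq:goal}
\|\widehat F-F\|\le(1+\epsilon)\min_{S\text{-sparse }F'}\|F'-F\|+\delta\|F\|.
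\end{equation}
An additive term of this kind also appears in \cite{hikp} and \cite[Theorem 3]{cl}. The notation $\Ot$ hides a polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$ whose degree depends only on $q$.

\section{Algorithm: Noiseless}
Consider $q=6$. A frequency is a pair $(\vk\bmod2,\ \vk\bmod3)$, so a support is a bipartite graph. A random subgroup of shape $\Z_2^{b_1}\times\Z_3^{b_2}$ is likely to isolate an edge if $2^{b_1}$ and $3^{b_2}$ are large compared with the degrees of the opposite endpoints, and $2^{b_1}3^{b_2}$ is large compared with $S$. For a union of two stars centered on opposite sides, a single shape that meets these conditions for all edges has order $S^2$ bins. We will see, however, that in any graph most edges are served by \emph{some} shape with $O(S)$ bins. There are few shapes, so we use all of them.

\subsection{Subsampling with a Bank of Shapes}
A \emph{shape} is a vector $\vb\in\Z_{\ge0}^s$, and $\vol(\vb):=\prod_ip_i^{b_i}$. Let $H(\vb)$ be the random subgroup generated by $b_i$ independent uniform elements of $(q/p_i^{e_i})\Z_q^n$ for each $i$.

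For $T\ge1$ and $\lambda\ge s$, put $X=q\lambda^sT$. The \emph{$(T,\lambda)$-bank} consists of an independent $H(\vb)$ for every shape with $X/p_1<\vol(\vb)\le X$. In such a shape $b_1$ is determined by the other entries, so the bank has at most $(1+\log_2X)^{s-1}$ subgroups. Its size, and the total length of its FFTs, is at most
\begin{equation}\label{eq:banksize}
\sum_{\vb}\prod_ip_i^{e_ib_i}\le X^e\sum_{\vb}\prod_{i>r}2^{-b_i}\le2^{s-r}X^e(1+\log_2X)^{r-1}.
\end{equation}

\begin{proposition}[Rate Allocation]\label{prop:rate}
Let $\pi$ be a probability distribution on $\Z_q^n$ and let $K=\{\vk:\pi(\vk)\ge1/T\}$. Each $\vk\in K$ can be assigned a subgroup $H_{\vk}$ of the $(T,\lambda)$-bank, with shape depending only on $\pi$ and $\vk$, so that
\begin{equation}\label{eq:rate}
\sum_{\vk\in K\setminus\{\vy\}}\Pr(\vk\sim_{H_{\vk}}\vy)\le\frac{2s}{\lambda}\qquad\text{for every }\vy\in\Z_q^n.
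\end{equation}
If $\pi$ is uniform on a given list, the assignment can be computed by sorting the list.
\end{proposition}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

Inequality \eqref{eq:rate} also covers frequencies $\vy$ outside $K$. This is what will control arbitrary tails.

\subsection{Bin Detection}
Given a function $Y$ on $\Z_q^n$ and an offset $\vd$, the \emph{phase test} of \cite{qsft} outputs the vector $\widehat\vk$ for which $\omega^{\widehat k_t}$ is closest in argument to $Y(\vd+\vu_t)/Y(\vd)$, for $t=1,\dots,n$. It outputs nothing if one of these $n+1$ values is zero.

We apply the test to $U_{\mathcal J}$ at $\vd=\mathbf0$ and propose the pair $(\widehat\vk,v)$ with $v=U_{\mathcal J}(\mathbf0)$. With arbitrary coefficients, a crowded bin can imitate a singleton at these offsets. We therefore \emph{accept} the pair only if $U_{\mathcal J}(\vd)=v\chi_{\widehat\vk}(\vd)$ at a further set of random offsets.

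\subsection{Peeling Decoder}
Algorithm~\ref{alg} uses banks whose budgets halve from round to round. We write $\widehat f$ for the function with spectrum $\widehat F$. Its contribution to \eqref{eq:alias} is computed directly from the list $\widehat F$.

\begin{algorithm}
\caption{Peeling with banks}\label{alg}
\begin{algorithmic}[1]
\State $\widehat F\gets0$
\For{$j=0,\dots,\lfloor\log_2S\rfloor$}
\State Draw an $(S/2^j,200s)$-bank, and let $C_j$ be its number of subgroups
\State Draw $200C_j$ independent uniform offsets
\State Observe all bins of $f-\widehat f$ at these offsets and at $\mathbf0,\vu_1,\dots,\vu_n$
\State For each distinct accepted frequency, add one of its accepted values to $\widehat F$
\State Abort if $\widehat F$ has more than $2S$ nonzero entries
\EndFor
\State \Return $\widehat F$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal Number of Bins]\label{thm:bins}
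For $S\ge2$ and $n\ge\log_2S$,
\[
B_q(S)=\Theta\big(S^e(\log S)^{r-1}\big).
\]
Moreover, for every $n$ and every $S$-sparse $F$, Algorithm~\ref{alg} returns $F$ exactly with probability at least $0.9$. It makes $O\big(S^e(\log S)^{r-1}(n+(\log S)^{s-1})\big)$ nonadaptive queries and $S^e\poly(n)$ operations.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bins}.\end{proof}

The proof shows that $\Omega(S^e)$ bins are needed even by a design that knows the support. The next theorem shows that the number of subgroups in an optimal design must grow with $S$, even when $q$ is prime.

\begin{theorem}[A Constant Number of Subgroups]\label{thm:groups}
Fix $C\ge1$ and let $n\ge2\log_2S$. Then $B_q(S;C)=\Omega\big(S^{e2^C/(2^C-1)}\big)$. If $q$ is a prime power, this is tight up to a constant factor.
\end{theorem}
\begin{proof}See Appendix~\ref{app:groups}.\end{proof}

\section{Algorithm: Noise Robust}
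Let $Z$ be the current estimate, stored as a list of $|Z|$ coefficients, and let $R=F-Z$. Call $\vk$ \emph{$T$-heavy} if $|R[\vk]|^2\ge\|R\|^2/T$. For an accuracy $\gamma\in(0,1)$ we need two procedures.
\begin{itemize}
\item \textsc{Locate} outputs a list $L$ of $\Ot(T)$ frequencies such that
\[\E\sum_{\vk\notin L,\ \vk\ T\text{-heavy}}|R[\vk]|^2\le\gamma\|R\|^2.\]
\item \textsc{Estimate} takes a list $L$ with $|L|\le T$ and outputs $\Delta$, supported on $L$, such that
\[\E\sum_{\vk\in L}|\Delta[\vk]-R[\vk]|^2\le\gamma\|R\|^2.\]
\end{itemize}
In the analysis of these procedures, $\Ot$ hides a polynomial in $n$, $1/\gamma$, $\lambda$ and the logarithms of the size parameters. We assume $R\neq0$, since otherwise all observations and estimates vanish.

We will use one fact about the phase test. Suppose $Y(\vd)=R[\vk]\chi_{\vk}(\vd)+W(\vd)$, where $\vd$ is uniform and independent of the function $W$. Put $\theta=\sin(\pi/2q)$. If $|W|<\theta|R[\vk]|$ at all $n+1$ offsets, then each argument is perturbed by less than $\pi/2q$, and the test returns $\vk$. Each offset is uniform, so Markov's inequality gives
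\begin{equation}\label{eq:phase}
|R[\vk]|^2\,\Pr(\text{the test does not return }\vk)\le(n+1)\theta^{-2}\,\E|W(\vd)|^2.
\end{equation}

\subsection{Squarefree Alphabets}
\begin{proposition}\label{prop:sqfree}
If $q$ is squarefree, \textsc{Locate} and \textsc{Estimate} can be implemented with $\Ot(T)$ nonadaptive queries and $\Ot(T+|Z|)$ operations.
\end{proposition}
\begin{proof}
Each procedure draws a $(T,\lambda)$-bank and a uniform $\vd$. By \eqref{eq:banksize} with $e=1$, the observations of $F$ at one offset cost $\Ot(T)$. Subtracting $Z$ costs $\Ot(|Z|)$. For $\pi$ and $K$ as in Proposition~\ref{prop:rate}, write the residual observation of the $H_{\vk}$-bin of $\vk$ as $R[\vk]\chi_{\vk}(\vd)+W_{\vk}(\vd)$. Parseval's identity and \eqref{eq:rate} give
\begin{equation}\label{eq:noise}
\sum_{\vk\in K}\E|W_{\vk}(\vd)|^2=\sum_{\vy}|R[\vy]|^2\sum_{\vk\in K\setminus\{\vy\}}\Pr(\vk\sim_{H_{\vk}}\vy)\le\frac{2s}{\lambda}\|R\|^2.
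\end{equation}
Take $\lambda=2s(n+1)/(\theta^2\gamma)$. \textsc{Locate} applies the phase test to every bin of the bank. Its guarantee follows from \eqref{eq:phase} and \eqref{eq:noise} with $\pi=|R|^2/\|R\|^2$, a distribution used only in the analysis. \textsc{Estimate} takes $\pi$ uniform on $L$, and sets $\Delta[\vk]$ to the observation of the $H_{\vk}$-bin of $\vk$ divided by $\chi_{\vk}(\vd)$. Its guarantee follows from \eqref{eq:noise}.
\end{proof}

\subsection{DNA and Protein Alphabets}
Now let $q=4w$ with $w$ odd and squarefree. The \emph{class} of $\vk$ is $\vc=\vk\bmod2w$. Classes are frequencies over the squarefree alphabet $2w$, so banks can separate them. Frequencies within one class differ by elements of order two, and separating these by subgroups is what costs $S^2$.

We separate them with a cube instead. Draw $\va_1,\dots,\va_h$ independently and uniformly from $w\Z_q^n\cong\Z_4^n$, and write $\vA\vl=\sum_j\ell_j\va_j$ for $\vl\in\{0,1\}^h$. Define $\kappa(\vk)\in\Z_4^h$ by $\chi_{\vk}(\va_j)=\ii^{\kappa_j(\vk)}$. On the cube, $\chi_{\vk}$ becomes
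\[
\phi_{\vk}(\vl):=\chi_{\vk}(\vA\vl)=\ii^{\langle\kappa(\vk),\vl\rangle}.
\]
The cube has $2^h$ points, where the subgroup it generates can have $4^h$. The price is that subtracting $Z$ is no longer a matter of updating one bin per coefficient. We deal with this in two steps.

The first step finds the classes that matter. It compresses each cube to a single number, and the contribution of a known frequency to that number is a Gauss sum. Let $\pi(\vc)$ be the fraction of $\|R\|^2$ carried by class $\vc$, and let $\pi_0(\vc)$ be the fraction carried by its $T$-heavy members. If $\pi_0(\vc)>0$, let $h(\vc)$ be the least $h$ with $2^h\ge\lambda T\pi(\vc)$. Since $T\pi(\vc)\ge1$, we have
\begin{equation}\label{eq:hc}
\lambda T\pi(\vc)\le2^{h(\vc)}<2\lambda T\pi(\vc).
\end{equation}

\begin{lemma}[Finding Classes]\label{lem:find}
Let $\lambda\ge16$ and $|Z|\le T$. With $\Ot(T)$ nonadaptive queries and operations, one can compute a list of classes $\mathcal C_h$ for each $h$ with $2^h\le2\lambda T$, such that $2^h|\mathcal C_h|=\Ot(T)$ and
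\[
\E\sum_{\vc:\ \pi_0(\vc)>0,\ \vc\notin\mathcal C_{h(\vc)}}\pi_0(\vc)\le3\gamma.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:find}.\end{proof}

The second step reads the contents of known classes. Oversampling by $2^{h/8}$ removes all but a $2^{-h/8}$ fraction of the frequencies that are expensive to subtract. A covering code then lets us subtract each survivor in about $2^{h/4}$ operations.

\begin{lemma}[Reading Classes]\label{lem:read}
Let $\mathcal C$ be a list of at most $M$ classes, where $M\ge1$, and let $h\ge0$ and $\lambda\ge s$. After a random setup, one can compute for any offset $\vd$ a table of $2^h|\mathcal C|$ numbers with the following property. Each $\vk$ with class in $\mathcal C$ has a position in the table, computable in time $\Ot(1)$ and independent of $\vd$, whose entry is $R[\vk]\chi_{\vk}(\vd)+W_{\vk}(\vd)$. For every fixed set $K$ of such frequencies with at most $2^h/\lambda$ members in each class, and for uniform $\vd$,
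\[
\sum_{\vk\in K}\E|W_{\vk}(\vd)|^2\le\frac{1+4s}{\lambda}\|R\|^2.
\]
The setup and one table take $\Ot\big((2^hM+|Z|)2^{h/8}\big)$ expected operations and $\Ot(2^{9h/8}M)$ queries. The queries do not depend on $\mathcal C$ or $Z$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:read}.\end{proof}

\begin{proposition}\label{prop:four}
If $q=4w$ and $|Z|\le T$, \textsc{Locate} and \textsc{Estimate} can be implemented with $\Ot(T^{9/8})$ nonadaptive queries and expected operations.
\end{proposition}
\begin{proof}
\textsc{Locate} first runs Lemma~\ref{lem:find}. For each $h$, it applies Lemma~\ref{lem:read} to $\mathcal C_h$ with fresh randomness, at the offsets $\vd,\vd+\vu_1,\dots,\vd+\vu_n$. It then runs the phase test at every position of the table.

For the analysis, condition on the lists. Let $K_h$ be the set of heavy frequencies whose class $\vc$ lies in $\mathcal C_h$ and has $h(\vc)=h$. Such a class has at most $T\pi(\vc)\le2^h/\lambda$ heavy members, so Lemma~\ref{lem:read} applies to $K_h$. By \eqref{eq:phase} and Lemma~\ref{lem:find}, the expected missed heavy energy is at most
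\[\big(3\gamma+O(n\log(\lambda T)/\lambda)\big)\|R\|^2.\]

\textsc{Estimate} groups the classes meeting $L$ by the least $h$ with $2^h\ge\lambda|L\cap\vc|$. The group for $h$ has at most $2\lambda T/2^h$ classes. It applies Lemma~\ref{lem:read} to each group and divides the entry of $\vk\in L$ by $\chi_{\vk}(\vd)$. The expected squared error is $O(\log(\lambda T)/\lambda)\|R\|^2$.

Replace $\gamma$ by $\gamma/4$ and take $\lambda$ to be a large enough polynomial in $n$, $1/\gamma$ and $\log T$. In each call we take $M$ to be the a priori bound on the list length, which makes the queries nonadaptive. Then $2^h\le2^hM=\Ot(T)$, and the cost follows.
\end{proof}

\subsection{Iterative Decoder}
Start from $Z=0$. In each round, run \textsc{Locate}, run \textsc{Estimate} on its output, and replace $Z$ by the $S$ largest entries of $Z+\Delta$.

\begin{theorem}[Robust Recovery of Arbitrary Functions]\label{thm:robust}
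Let $\alpha=1$ if $q$ is squarefree, and let $\alpha=9/8$ if $q=4w$ with $w$ odd and squarefree. There is an algorithm that, for every $f:\Z_q^n\to\mathbb C$, outputs an $S$-sparse $\widehat F$ satisfying \eqref{eq:goal} with probability at least $0.9$. It uses $\Ot(S^\alpha)$ nonadaptive queries and $\Ot(S^\alpha)$ operations.
\end{theorem}
\begin{proof}See Appendix~\ref{app:robust}.\end{proof}

For bounded degree, the obstruction described in the introduction can be removed by giving the alphabet a different group structure.

\begin{corollary}\label{cor:degree}
Let $q$ be arbitrary. Suppose $\|F-F_0\|\le\tau$, where $F_0$ is $S$-sparse and supported on frequencies of Hamming weight at most $t$. In $\Ot(q^{2t}S)$ operations one can compute, with probability at least $0.9$, a list $\widehat F$ with $\|\widehat F-F_0\|\le3\tau+\delta\|F\|$.
\end{corollary}
\begin{proof}
Identify the letters, by any bijection, with the group $G=\prod_i(\Z_{p_i})^{e_i}$. This group is a quotient of $(\Z_{q_0})^e$, where $q_0=p_1\cdots p_s$. Functions on $\Z_q^n$ therefore pull back to $\Z_{q_0}^{en}$ with the same mean square.

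Let $\mathcal V$ be the span of the functions that depend on at most $t$ letters. It has one basis of characters of $\Z_q^n$ and another of characters of $G^n$. Each member of either basis is a combination of at most $q^t$ members of the other. In particular, the pullback of $F_0$ is $q^tS$-sparse. Theorem~\ref{thm:robust} for $q_0$ returns a $q^tS$-sparse spectrum within $3\tau+\delta\|F\|$ of it. Discard the terms outside the pullback of $\mathcal V$. This is an orthogonal projection that fixes $F_0$, so it does not increase the error. Finally, expand the remaining terms in the characters of $\Z_q^n$.
\end{proof}

\section{Conclusion and Future Work}
For arbitrary supports, the cost of peeling can be read off from the factorization of $q$. Additional primes cost only logarithms, while a repeated prime costs a power of $S$. Our lower bounds concern peeling from subgroups, and Theorem~\ref{thm:robust} shows that other algorithms can beat them. We do not know whether the exponent $9/8$ can be lowered to $1$; the only step that is not nearly linear is Lemma~\ref{lem:read}. Outside the bounded-degree case, our robust algorithm does not cover alphabets divisible by $8$ or by the square of an odd prime. We have also not optimized its polynomial factors in $n$, which would matter for an implementation.

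\appendix
\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}
By the Chinese remainder theorem, identify $\vk$ with its tuple of digits $\vk^{(i)}=\vk\bmod p_i^{e_i}$. Let $D(\vk,\vy)=\{i:\vk^{(i)}\ne\vy^{(i)}\}$. For $i\in D(\vk,\vy)$, the character $\chi_{\vk-\vy}$ is nontrivial on the $p_i$-group $(q/p_i^{e_i})\Z_q^n$. It thus equals $1$ at a uniform element of that group with probability at most $1/p_i$. Hence
\begin{equation}\label{eq:collision}
\Pr(\vk\sim_{H(\vb)}\vy)\le\prod_{i\in D(\vk,\vy)}p_i^{-b_i}.
\end{equation}

Let $\pi_i(\vk)$ be the conditional probability under $\pi$ of the digit $\vk^{(i)}$ given $\vk^{(1)},\dots,\vk^{(i-1)}$. Set it to zero if the conditioning event has probability zero. For $\vk\in K$, let $b_i$ be the least integer with $p_i^{b_i}\ge\lambda/\pi_i(\vk)$. By the chain rule,
\[\vol(\vb)\le\prod_i\frac{p_i\lambda}{\pi_i(\vk)}\le\frac{q\lambda^s}{\pi(\vk)}\le X.\]
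Increase $b_1$ until the shape belongs to the bank, and let $H_{\vk}$ be the corresponding subgroup. When $\pi$ is uniform on a list, the $\pi_i$ are ratios of prefix counts, which sorting provides.

Fix $\vy$ and a nonempty $J\subseteq\{1,\dots,s\}$. We claim that
\[
\sum_{\vk:\ \vk^{(i)}=\vy^{(i)}\text{ for all }i\notin J}\ \prod_{i\in J}\pi_i(\vk)\le1.
\]
Indeed, if $i$ is the largest element of $J$, then $\pi_i$ is the only factor that depends on $\vk^{(i)}$, and its sum over that digit is at most $1$. Repeat with the next largest element. By \eqref{eq:collision}, the frequencies with $D(\vk,\vy)=J$ therefore contribute at most $\lambda^{-|J|}$ to \eqref{eq:rate}. Summing over $J$ gives $(1+1/\lambda)^s-1$, which is at most $2s/\lambda$ because $\lambda\ge s$. \qed

\subsection{Proof of Theorem \ref{thm:bins}}\label{app:bins}
\emph{Upper bound.} Take as the design all the banks of Algorithm~\ref{alg}. By \eqref{eq:banksize}, its size is $O(S^e(\log S)^{r-1})$. Let $K_0$ be the support. Obtain $K_{j+1}$ from $K_j$ by deleting the elements that are alone in some bin of bank $j$. If $1\le|K_j|\le S/2^j$, apply Proposition~\ref{prop:rate} with $\pi$ uniform on $K_j$ and sum \eqref{eq:rate} over $\vy\in K_j$. The expected number of elements that are not isolated is at most $|K_j|/100$. In particular,
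\begin{equation}\label{eq:contract}
\E\big[|K_{j+1}|\ \big|\ \text{earlier rounds}\big]\le|K_j|/50\qquad\text{whenever }|K_j|\le S/2^j.
\end{equation}
Let $\Omega_j$ be the event that $|K_i|\le S/2^i$ for all $i\le j$. By induction, $\E[|K_{j+1}|\mathbf 1_{\Omega_j}]\le50^{-(j+1)}S$. Markov's inequality then gives $\Pr(\Omega_j\setminus\Omega_{j+1})\le25^{-(j+1)}$. So all these events hold with probability at least $23/24$, and in that case the final set is empty.

\emph{Exact recovery.} Now let $K_j$ be the support of $F-\widehat F$ before round $j$. An empty bin proposes nothing, and a singleton bin has its true pair accepted. Suppose a bin with $m\ge2$ elements proposes $(\widehat\vk,v)$. Then $g=U_{\mathcal J}-v\chi_{\widehat\vk}$ is a nonzero function with at most $m+1$ Fourier terms, and it does not depend on the random offsets. Cauchy--Schwarz gives $\max|g|^2\le(m+1)\E|g|^2$, so $g$ is nonzero on at least a $1/(m+1)$ fraction of points. The pair is therefore accepted with probability at most
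\[\exp\Big(-\frac{200C_j}{m+1}\Big)\le\frac{m}{100C_j}.\]
Summing over the bins of all $C_j$ subgroups, the expected number of such false acceptances is at most $|K_j|/100$.

Each element of $K_{j+1}$ is either an element of $K_j$ that was not isolated or the frequency of a false acceptance. Hence \eqref{eq:contract} still holds, and the previous argument applies. When all the events $\Omega_j$ hold, $\widehat F$ never has more than $2S$ entries and the algorithm does not abort. The cost bounds follow from \eqref{eq:banksize}, $C_j=O((\log S)^{s-1})$ and $\log S=O(n)$.

\emph{Lower bound.} Let $V=\bigoplus_{i\le r}(q/p_i)\Z_q^n\cong\prod_{i\le r}\Z_{p_i}^n$.

\begin{lemma}\label{lem:divides}
If $K\le V$ is a subgroup and $K\cap H^\perp=\{\mathbf0\}$, then $|K|^e$ divides $|H|$.
\end{lemma}
\begin{proof}
The group $G=\Z_q^n/H^\perp$ has order $|H|$. Write it as a product of cyclic groups of prime power order. For $i\le r$, let $m_i$ be the number of factors of order $p_i^e$. Then $(q/p_i)G$ has order $p_i^{m_i}$. Since $K$ embeds in $\bigoplus_{i\le r}(q/p_i)G$, its order divides $\prod_{i\le r}p_i^{m_i}$. The $e$-th power of this product divides $|G|$.
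\end{proof}

Let $\mathcal M$ be the set of integers in $(S/p_1,S]$ whose prime factors lie among $p_1,\dots,p_r$. Every choice of powers of $p_2,\dots,p_r$, each at most $S^{1/r}$, extends to such an integer. Thus $|\mathcal M|=\Omega((\log S)^{r-1})$. Since $n\ge\log_2S$, for each $m\in\mathcal M$ we can fix a subgroup $V_m\le V$ of order $m$.

Every bin of $H$ that meets $V_m$ contains exactly $|V_m\cap H^\perp|$ of its elements. So peeling $V_m$ can start only if some $H$ in the design has $V_m\cap H^\perp=\{\mathbf0\}$. By Lemma~\ref{lem:divides}, $|H|/m^e$ is then a positive integer smaller than $p_1^e|H|/S^e$. Different values of $m$ give different integers, so $H$ serves at most $p_1^e|H|/S^e$ values of $m$. A design of size $B$ therefore peels at most $p_1^eB/S^e$ of the sets $V_m$. A valid random design peels at least $0.9|\mathcal M|$ of them in expectation. Hence $B\ge0.9|\mathcal M|(S/p_1)^e$. \qed

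\subsection{Proof of Theorem \ref{thm:groups}}\label{app:groups}
\emph{Lower bound.} We may assume that $S$ is large. Put $p=p_1$, and let $m$ be the largest integer with
\[p^{m(2^C-1)}\le(S/10)^{2^C}/(3p^C).\]
Then $p^m=\Theta(S^{2^C/(2^C-1)})$ and $m\le n$. Fix a subgroup $V'\le(q/p)\Z_q^n$ of order $p^m$. Let $K$ contain each element of $V'$ independently with probability $\rho=S/(10p^m)\le1$. Then $\Pr(|K|>S)\le0.1$.

Consider any design $H_1,\dots,H_C$ of size less than $p^{em}$. By Lemma~\ref{lem:divides}, each $H_c^\perp$ contains a nonzero $\mathbf v_c\in V'$. In a cube $\vx+\{\sum_c\ell_c\mathbf v_c:\vl\in\{0,1\}^C\}$, flipping $\ell_c$ gives a different point in the same bin of $H_c$. So no point of the cube can be the first to be peeled, and peeling fails if $K$ contains a cube.

The span of the $\mathbf v_c$ has at least $p^{m-C}$ cosets in $V'$. Choose one cube in each. These cubes are disjoint, so $K$ contains none of them with probability at most $\exp(-\rho^{2^C}p^{m-C})\le\exp(-3)$. Thus, with probability at least $0.8$, the set $K$ has size at most $S$ and is not peeled. Averaging over a random design gives $B_q(S;C)\ge p^{em}$.

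\emph{Upper bound for $q=p^e$.} Use $C$ independent copies of $H(b)$ in turn, and let $K_c$ be the set remaining after the singletons of copy $c$ are deleted. By \eqref{eq:collision}, $\E[|K_c|\mid K_{c-1}]\le|K_{c-1}|^2/p^b$. Put $B'=p^b/(10C)$. By Markov's inequality, with probability at least $0.9$ we have $|K_c|/B'\le(|K_{c-1}|/B')^2$ for every $c$. Then $|K_C|\le B'(S/B')^{2^C}$, which is less than $1$ once $B'>S^{2^C/(2^C-1)}$. Take the least such $b$. The design has size at most $Cp^{eb}$. \qed

\subsection{Proof of Lemma \ref{lem:find}}\label{app:find}
For the analysis, normalize $\|R\|=1$. A \emph{trial of dimension $h$} draws, independently, a cube $\vA$, a uniform offset $\vd$, and a uniform polynomial $Q$ of degree at most two on $\mathbb F_2^h$. It defines a function on $\Z_{2w}^n$ by
\[
g[\vx]=2^{-h/2}\sum_{\vl\in\{0,1\}^h}(-1)^{Q(\vl)}f[\vd+\vA\vl+2\vx].
\]
One query to $g$ costs $2^h$ queries to $f$. The Fourier coefficient of $g$ at a class $\vc$ is
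\[
\Gamma_F[\vc]=\sum_{\vk\in\vc}F[\vk]\mu(\vk),\qquad
\mu(\vk)=2^{-h/2}\chi_{\vk}(\vd)\sum_{\vl}(-1)^{Q(\vl)}\ii^{\langle\kappa(\vk),\vl\rangle}.
\]
Define $\Gamma_Z$ and $\Gamma_R=\Gamma_F-\Gamma_Z$ in the same way.

\emph{Computing $\Gamma_Z$.} Represent the entries of $\kappa=\kappa(\vk)$ in $\{0,1,2,3\}$ and put $z=\sum_j\kappa_j\ell_j$. Then
\[
\ii^z=(-1)^{\binom z2}\,\frac{(1+\ii)+(1-\ii)(-1)^z}{2},\qquad
\binom z2=\sum_j\binom{\kappa_j}{2}\ell_j+\sum_{j<j'}\kappa_j\kappa_{j'}\ell_j\ell_{j'}.
\]
So $\mu(\vk)$ is a combination of two sums $\sum_{\vl}(-1)^{Q'(\vl)}$ with $Q'$ quadratic over $\mathbb F_2$. Such a sum is immediate if $Q'$ is affine. Otherwise, after renaming variables, $Q'=\ell_1\ell_2+\ell_1A_1+\ell_2A_2+Q''$, with $A_1,A_2$ affine and $Q''$ quadratic in the other variables. Summing over $\ell_1,\ell_2$ leaves $2(-1)^{A_1A_2+Q''}$, and we recurse. Thus the list $\Gamma_Z$ is computed in $\Ot(|Z|)$ operations.

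\emph{Exposing a class.} Fix $\vc$ with $\pi_0:=\pi_0(\vc)>0$. Say that a trial of dimension $h=h(\vc)$ \emph{exposes} $\vc$ if
\[
|\Gamma_R[\vc]|^2\ge\pi_0/32\quad\text{and}\quad\|\Gamma_R\|^2\le48.
\]
We show that this has probability at least $1/48$.

Let $\psi=\sum_{\vk\in\vc}R[\vk]\chi_{\vk}$, and let $\psi_0$ be the part of this sum over heavy $\vk$. It has at most $T\pi_0$ terms, so $|\psi_0|^2\le T\pi_0^2$ everywhere. The function $\psi\overline{\psi_0}$ therefore has mean $\pi_0$ and mean square at most $T\pi(\vc)\pi_0^2$. Its frequencies are multiples of $2w$, so it depends only on its argument modulo $2$.

The points $\vx_{\vl}=\vd+\vA\vl$ are uniform, and they are pairwise independent modulo $2$. By \eqref{eq:hc}, the average of $\psi\overline{\psi_0}$ over these points has variance at most $\pi_0^2/16$. Its modulus is thus at least $\pi_0/2$ with probability at least $3/4$. By Markov's inequality, the average of $|\psi_0|^2$ is at most $4\pi_0$ with probability at least $3/4$. When both hold, Cauchy--Schwarz gives
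\[
\nu:=2^{-h}\sum_{\vl}|\psi(\vx_{\vl})|^2\ge\pi_0/16.
\]

Now $\Gamma_R[\vc]=2^{-h/2}\sum_{\vl}(-1)^{Q(\vl)}\psi(\vx_{\vl})$. The signs are uniform and four-wise independent, because a product of two affine functions can be made $1$ at any given point and $0$ at any three others. Given the points, $|\Gamma_R[\vc]|^2$ therefore has mean $\nu$ and second moment at most $3\nu^2$. By the Paley--Zygmund inequality, it is at least $\nu/2$ with probability at least $1/12$. So the first condition for exposure has probability at least $1/24$. The same mean computation, applied to every class, gives $\E\|\Gamma_R\|^2=1$. Hence the second condition fails with probability at most $1/48$, which proves the claim.

\emph{The procedure.} For each $h$ with $2^h\le2\lambda T$, perform $\lceil48\ln(1/\gamma)\rceil$ independent trials. Let $J$ be the total number of trials. In each trial, run \textsc{Locate} from Proposition~\ref{prop:sqfree} over $\Z_{2w}^n$, with oracle $g$, current estimate $\Gamma_Z$, and parameters
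\[
T_h=\frac{3072\,\lambda T}{\gamma2^h},\qquad\gamma'=\frac{\gamma}{32J}.
\]
Let $\mathcal C_h$ be the union of the outputs in dimension $h$. Since $2^hT_h=\Ot(T)$, the bounds on list length and cost hold.

There are three ways to lose a class. First, the classes with $\pi_0(\vc)<\gamma\pi(\vc)$ have total $\pi_0$-mass at most $\gamma$. Second, a class is never exposed with probability at most $\gamma$, which costs at most $\gamma$ in expectation. Third, suppose that $\pi_0(\vc)\ge\gamma\pi(\vc)$ and a trial exposes $\vc$. By \eqref{eq:hc},
\[
|\Gamma_R[\vc]|^2\ge\frac{\gamma\pi(\vc)}{1536}\|\Gamma_R\|^2\ge\frac{\|\Gamma_R\|^2}{T_{h(\vc)}}.
\]
So $\vc$ is heavy in that call to \textsc{Locate}, and $\pi_0(\vc)\le32|\Gamma_R[\vc]|^2$. The expected $\pi_0$-mass of such classes missed by one call is at most $32\gamma'\,\E\|\Gamma_R\|^2=\gamma/J$. Summing over the calls gives a third $\gamma$. \qed

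\subsection{Proof of Lemma \ref{lem:read}}\label{app:read}
\emph{Setup.} Draw an $(M,\lambda)$-bank over $\Z_{2w}^n$. Assign subgroups $H_{\vc}$ to the classes by Proposition~\ref{prop:rate}, using the uniform distribution on $\mathcal C$. Independently draw a cube $\vA$ of dimension $h$. Put $\beta=\lceil h/8\rceil$. For each $H$ in the bank, define
\[
H^+=\{2\vx:\vx\in H\}+\langle2\va_1,\dots,2\va_\beta\rangle\le\Z_q^n.
\]
Two frequencies share a bin of $H^+$ exactly when their classes share a bin of $H$ and the first $\beta$ entries of their vectors $\kappa$ agree modulo $2$. The vector $\sigma_{\vc}:=\kappa(\vk)\bmod2$ is the same for all $\vk\in\vc$. So the class $\vc$ lies in a single bin $\mathcal J_{\vc}$ of $H_{\vc}^+$.

Give functions on $\{0,1\}^h$ the normalized inner product. For $\sigma\in\{0,1\}^h$, let $\mathcal B_\sigma$ consist of the functions $\vl\mapsto\ii^{\langle\kappa,\vl\rangle}$ with $\kappa\in\Z_4^h$ and $\kappa\equiv\sigma\pmod2$. This is the Walsh basis multiplied by a fixed phase. It is therefore orthonormal, and converting between values and coordinates takes $O((h+1)2^h)$ operations.

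For each $\vc\in\mathcal C$, the table stores the coordinates in $\mathcal B_{\sigma_{\vc}}$ of
\begin{equation}\label{eq:vc}
v_{\vc}=\sum_{\vy\in\mathcal J_{\vc}}R[\vy]\chi_{\vy}(\vd)\,\phi_{\vy}.
\end{equation}
For $\vk\in\vc$, the function $\phi_{\vk}$ belongs to this basis. The entry of $\vk$ is $\langle v_{\vc},\phi_{\vk}\rangle$.

\emph{Error.} If $\vy\not\equiv\vk\pmod4$, then each $\chi_{\vy-\vk}(\va_j)$ has mean zero, so
\[
\E|\langle\phi_{\vy},\phi_{\vk}\rangle|^2=\prod_{j=1}^h\E\Big|\frac{1+\chi_{\vy-\vk}(\va_j)}2\Big|^2=2^{-h}.
\]
Otherwise the inner product is $1$. Write $\bar\vy$ for the class of $\vy$. Apply Parseval's identity in $\vd$, bound the event $\vy\in\mathcal J_{\vc}$ by the event $\bar\vy\sim_{H_{\vc}}\vc$, and use the independence of the bank and the cube. This gives
\[
\sum_{\vk\in K}\E|W_{\vk}(\vd)|^2\le\sum_{\vy}|R[\vy]|^2\sum_{\vc\in\mathcal C}\Pr(\bar\vy\sim_{H_{\vc}}\vc)\sum_{\vk\in K\cap\vc,\ \vk\ne\vy}\E|\langle\phi_{\vy},\phi_{\vk}\rangle|^2.
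\]
Distinct members of a class are distinct modulo $4$. So the innermost sum is at most $1/\lambda$ if $\vc=\bar\vy$, and at most $1+1/\lambda\le2$ otherwise. By \eqref{eq:rate}, the coefficient of $|R[\vy]|^2$ is at most $(1+4s)/\lambda$.

\emph{The contribution of $F$.} The value at $\vl$ of the $F$-part of \eqref{eq:vc} is $U_{\mathcal J_{\vc}}(\vd+\vA\vl)$. We observe every $H^+$ at all $2^h$ offsets. This takes $\Ot(2^hM2^\beta)$ queries and operations, and the queries do not depend on $\mathcal C$ or $Z$.

\emph{The contribution of $Z$.} By sorting bin labels, list all pairs $(\vc,\vy)$ with $\vc\in\mathcal C$ and $\vy\in\mathcal J_{\vc}\cap\operatorname{supp}Z$. By \eqref{eq:rate}, their expected number is at most $(1+2s/\lambda)|Z|\le3|Z|$.

Call a pair \emph{easy} if $\vy\equiv\vc\pmod2$. Then $\phi_{\vy}\in\mathcal B_{\sigma_{\vc}}$, and the pair changes a single table entry. Call the other pairs \emph{hard}. If $\vy\not\equiv\vc\pmod2$, then $\kappa(\vy)-\sigma_{\vc}$ is uniform modulo $2$ and independent of the bank. Membership in $\mathcal J_{\vc}$ requires its first $\beta$ entries to vanish modulo $2$. So the expected number of hard pairs is at most $2|Z|2^{-\beta}$.

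Put $h'=h-\beta\le7h/8$ and $\rho=\lceil2h'/7\rceil\le h/4+1$. The binary entropy of $2/7$ exceeds $6/7$, because $7^7>2^8\,5^5$. A Hamming ball of radius $\rho$ in $\{0,1\}^{h'}$ therefore has at least $2^{6h'/7}/\poly(h)$ points. By a union bound, a set $\mathcal D$ of $2^{h'/7}\poly(h)=\Ot(2^{h/8})$ random words has covering radius at most $\rho$ with probability at least $1/2$. During the setup we draw such sets until one works. Checking a set by brute force takes $\Ot(2^h)$ operations and records a nearest codeword for every word.

For a hard pair $(\vc,\vy)$, let $\sigma$ consist of the first $\beta$ bits of $\sigma_{\vc}$, followed by the codeword nearest to the last $h'$ bits of $\kappa(\vy)\bmod2$. Then $\sigma$ and $\kappa(\vy)\bmod2$ differ in at most $\rho$ places. Now $\phi_{\vy}=\bigotimes_j(1,\ii^{\kappa_j(\vy)})$. Where the parities agree, the factor is one of the two vectors $(1,\pm\ii^{\sigma_j})$. Elsewhere it is a combination of both. Thus $\phi_{\vy}$ has at most $2^\rho$ nonzero coordinates in $\mathcal B_\sigma$, and they can be listed in $\Ot(2^\rho)$ operations.

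Add these coordinates, multiplied by $Z[\vy]\chi_{\vy}(\vd)$, to an array indexed by $(\vc,\sigma)$. When all hard pairs have been processed, convert each of the at most $M|\mathcal D|$ arrays to values on the cube and subtract it from the vector for $\vc$. The expected cost is
\[
\Ot\big(|Z|+|Z|2^{\rho-\beta}+M|\mathcal D|2^h\big)=\Ot\big((|Z|+2^hM)2^{h/8}\big).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:robust}}\label{app:robust}
Run $t=\lceil\log_2(1/\delta)\rceil$ rounds with fresh randomness, and set
\[\eta=\epsilon/6,\qquad T=4S/\eta^2,\qquad\gamma=\eta^2/(160t).\]
The size parameter of \textsc{Estimate} is the a priori bound $\Ot(T)$ on the output of \textsc{Locate}. By Propositions~\ref{prop:sqfree} and~\ref{prop:four}, the queries are nonadaptive, and both their number and the expected running time are $\Ot(S^\alpha)$. We abort at $20$ times the bound on the expected time, which happens with probability at most $1/20$.

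Consider one round, and put $Y=Z+\Delta$. Write $F-Y=R-\Delta=E_1+E_2$, where $E_1$ is the restriction of $R$ to the frequencies that are neither heavy nor in $L$. Then $\|E_1\|_\infty\le\|R\|/\sqrt T$ and $\E\|E_2\|^2\le2\gamma\|R\|^2$. Except with probability $8\gamma/\eta^2=1/(20t)$, we have $\|E_2\|\le\eta\|R\|/2$. In that case,
\begin{equation}\label{eq:local}
\|(F-Y)_J\|\le\eta\|R\|\qquad\text{for every set $J$ of at most $S$ frequencies.}
\end{equation}

Let $I$ and $I'$ index the $S$ largest entries of $F$ and $Y$, respectively, and let $\tau=\|F-F_I\|$. The choice of $I'$ gives $\|Y_{I\setminus I'}\|\le\|Y_{I'\setminus I}\|$. By \eqref{eq:local},
\[\|F_{I\setminus I'}\|\le\|F_{I'\setminus I}\|+2\eta\|R\|.\]
Including the entries outside $I\cup I'$ on both sides yields $\|F-F_{I'}\|\le\tau+2\eta\|R\|$. One more use of \eqref{eq:local} shows that the new estimate $Y_{I'}$ satisfies
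\[
\|F-Y_{I'}\|\le\tau+3\eta\|R\|=\tau+\tfrac{\epsilon}{2}\|F-Z\|.
\]
With probability at least $0.9$, this holds in every round and the algorithm does not abort. The final error is then at most
\[\frac{\tau}{1-\epsilon/2}+\Big(\frac\epsilon2\Big)^t\|F\|\le(1+\epsilon)\tau+\delta\|F\|,\]
which is \eqref{eq:goal}. \qed

\end{document}
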